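# A Short Proof of the Sample Complexity Bound for Distributed Best Arm Identification in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** DistLinGapE lets $M$ agents identify the best arm of a linear bandit together. Its main theorem bounds the number of samples per agent, and the existing proof rests on lemmas imported from the single-agent analysis. We give a direct proof from one chain of inequalities, one use of Cauchy–Schwarz, and a count. The only bandit result we cite is the standard confidence ellipsoid. The theorem is false as printed, in particular for every positive communication threshold, so we prove a corrected version and give counterexamples to the original. For exact identification with the ratio rule and immediate sharing, we recover the published constants with a better success probability; one of the two bounds needs a restriction on $M$. For other thresholds we obtain a lower-order additive term and a weaker probability guarantee.

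## I. Introduction

A small base station can host few services, and it does not know in advance which would save its users the most time. Yahya, Sezgin and Maghsudi [1] treat this choice as best arm identification (BAI) in a linear bandit whose agents are the stations. In their algorithm, DistLinGapE, each agent runs LinGapE [2], and all samples are pooled whenever a determinant test exceeds a threshold $D$. Their main result [1, Theorem 2] says that each of the $M$ agents needs about a $1/M$ fraction of the single-agent sample bound.

That proof takes two lemmas from [2]. One bounds the stopping index, in separate cases according to whether the best arm is among the two arms being compared. The other bounds the variance of the estimated gap. We show that a single display can replace each of them.

### A. Paper Contributions

- We prove the sample complexity theorem in four short steps, with no case analysis on the identity of the best arm. The communication bound [1, Theorem 3] also gets a short proof.
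- We show that the printed statement needs four corrections: a term depending on $D$, a square in the problem complexity when $\epsilon>0$, a different complexity for the greedy rule, and a change to one logarithm when $M$ is very large.

Our statement differs from the printed one in two further ways, which we do **not** show to be necessary. First, we define the constant $N$ as in the proof of [1, Theorem 2], whose statement omits a summand. Second, when agents can hold unsent samples, our failure probability has an extra factor counting the communication rounds. Section IV-C discusses both.

### B. Paper Organization

Section II reviews earlier work, and Section III gives the model. Section IV describes the algorithm and states the results. Section V states the counterexamples, and Section VI concludes. Appendix A contains the entire proof of the main theorem.

## II. Related Work

### A. BAI in Linear Bandits

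Soare et al. [3] introduced the fixed-confidence problem. Xu et al. [2] proposed LinGapE, its two selection rules, and the complexity $H_\epsilon$. They left the sample complexity of the greedy rule open. Réda et al. [4] gave a unified analysis of such algorithms, built on a similar lemma for the stopping index. These are the closest earlier proofs.

We keep their plan of examining the last pull of each arm, which also appears in the analysis of UGapE [5]. We define the horizon implicitly, as in [4]. Our Step 1 is the optimism argument familiar from dueling bandits, for example [6]. The Cauchy–Schwarz estimate in Step 2 is the one behind Elfving's theorem [7]. Our contribution is to see that these estimates suffice, with the constants of [1], and to account for unsent samples.

### B. Distributed Linear Bandits

The determinant test comes from Wang et al. [8]. An asynchronous variant of LinGapE with a different protocol is analyzed in [9]. He et al. [10] point out, in the asynchronous setting, that data-dependent communication obstructs a direct use of martingale bounds. A similar issue arises here.

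## III. System Model and Problem Formulation

**Notations:** We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. Logarithms are natural.

There are $K\ge2$ arms $x_k\in\mathbb R^d$ with $\|x_k\|_2\le L$, and $L_0$ is the smallest norm of a nonzero arm. The unknown parameter satisfies $\|\theta^*\|_2\le S$. Pulling arm $a$ returns $x_a^\top\theta^*+\eta$, where $\eta$ is $R$-sub-Gaussian given $a$ and the past of all agents.

Let $a^*$ be a best arm and $\Delta_k=(x_{a^*}-x_k)^\top\theta^*$. The goal is to return an arm with $\Delta_k\le\epsilon$. If $\epsilon=0$, which is the default in [1], the best arm is assumed unique.

As in [1, Algorithm 1], the agents take *turns* in cyclic order. If $\tau$ pulls are made in total, agent $m$ therefore makes $\tau_m\le\tau/M+1$ of them. Fix $\lambda>0$, $D\ge0$, and a level $\delta_m\in(0,1)$ common to all agents. Put

$$
\ell=\log\frac{K^2}{\delta_m},\qquad \Lambda(n)=d\log\Big(1+\frac{nL^2}{\lambda d}\Big).
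$$

## IV. The DistLinGapE Algorithm

### A. Construction of Confidence Sets

The *view* of the active agent consists of all shared samples and its own unsent ones. Let $T_k$ count the pulls of arm $k$ in the view, and let $b$ be the sum of $r\,x_a$ over its samples $(a,r)$. The agent computes

$$
A=\lambda I+\sum_kT_kx_kx_k^\top,\qquad \hat\theta=A^{-1}b,\qquad
C=R\sqrt{2\log\frac1{\delta_m}+\log\frac{\det A}{\lambda^d}}+\sqrt\lambda\,S .
$$

The appendix of [1] has $K^2/\delta_m$ in place of $1/\delta_m$. Our results hold for either choice. We call a turn *good* if $\|\hat\theta-\theta^*\|_A\le C$.

**Proposition 1** (Abbasi-Yadkori et al. [11, Theorem 2]). *Consider observations $z_n^\top\theta^*+\eta_n$ adapted to a filtration, where $z_n$ is predictable and $\eta_n$ is conditionally $R$-sub-Gaussian. With probability at least $1-\delta_m$, for all $n\ge0$ at once, the quantities $A,\hat\theta,C$ built from the first $n$ observations satisfy $\|\hat\theta-\theta^*\|_A\le C$.*

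### B. The Arm Selection Strategy

For each pair with $x_i\ne x_j$, fix a vector $w=w(i,j)$ of least 1-norm such that $x_i-x_j=\sum_kw_kx_k$. Then $\|w\|_1\le2$. Put $p_k=|w_k|/\|w\|_1$. A turn proceeds as follows.

1. Choose $i$ to maximize $x_i^\top\hat\theta$. Then choose $j$ to maximize $(x_j-x_i)^\top\hat\theta+C\|x_j-x_i\|_{A^{-1}}$, and call the maximum $B$.
2. If $B\le\epsilon$, stop all agents and return $i$.
3. Otherwise pull an arm $a$. The *ratio rule* minimizes $T_a/p_a$ over arms with $p_a>0$. The *greedy rule* minimizes $\|x_i-x_j\|_{(A+x_ax_a^\top)^{-1}}$.
4. Suppose the agent now has $u$ unsent samples with design matrix $G$, and let $V$ be the regularized design matrix of the shared samples. If $u\log\frac{\det(V+G)}{\det V}>D$, all agents share all their samples.

Here $G$ includes the newest sample, as in the proof of [1, Theorem 3]. Neither rule ever pulls a zero vector, since it has $w_k=0$ and reduces no variance.

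### C. DistLinGapE Sample Complexity

The problem complexity of [1], [2] is

$$
H_\epsilon=\sum_kh_k,\qquad h_k=\max_{x_i\ne x_j}\frac{p_k(i,j)\,\alpha(i,j)}{g(i,j)^2},\qquad
g(i,j)=\max\Big(\epsilon,\frac{\epsilon+\Delta_i}3,\frac{\epsilon+\Delta_j}3\Big). \tag{1}
$$

We take $\alpha=\|w\|_1^2$. When $\epsilon=0$, we also allow $\alpha=\|w\|_1$, the definition printed in [1]. Set

$$
\Gamma(n)=4R^2\ell+2\lambda S^2+2R^2\Lambda(n),\qquad
s(n)=\Big\lfloor\sqrt{2D(\lambda+nL^2)}\big/L_0\Big\rfloor .
$$

After $n$ pulls, these will bound $C^2$ and each agent's number of unsent samples. Let $\bar\tau+1$ be the least positive integer that violates

$$
n\le H_\epsilon\Gamma(n)+K+K(M-1)s(n). \tag{2}
$$

It exists because the right side is $O(\sqrt n)$. Finally, put $U=K(M-1)s(\bar\tau)$. On any given instance, $U=0$ if $M=1$, if $D=0$, or if $D$ is small enough.

**Theorem 1.** *Let $\mathcal E$ be the event that every turn taken among the first $\bar\tau+1$ is good, and let $\mu=(K+U)/M+1$. On $\mathcal E$, DistLinGapE with the ratio rule stops after at most $\bar\tau$ pulls, returns an arm with gap at most $\epsilon$, and satisfies the following bounds.*

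- *If $\lambda S^2\le2R^2\ell$, then*
$$
\tau_m\le\mu+\frac{4H_\epsilon R^2}{M}\Big(2\ell+\tfrac12\Lambda(MY^2)\Big), \tag{3}
$$
*where $Y=2\sqrt{16H_\epsilon^2R^4dL^2/(M\lambda)+N^2}$ and $N=8H_\epsilon R^2\ell/M+\mu$.*

- *If $\lambda>4H_\epsilon R^2L^2$, then*
$$
\tau_m\le2\Big(\frac{4H_\epsilon R^2\ell}{M}+\frac{2H_\epsilon\lambda S^2}{M}+\mu\Big). \tag{4}
$$

*If $U=0$, then $\mathbb P[\mathcal E]\ge1-\delta_m$. In general, $\mathbb P[\mathcal E]\ge1-M(P+1)\delta_m$, where $P$ is any deterministic bound on the number of communication rounds in the first $\bar\tau$ pulls, such as $\bar\tau$ itself.*

*The same statements hold for the greedy rule if $p_k(i,j)$ in (1) is replaced by $1+L^2/\lambda$.*

*Proof.* See Appendix A. ∎

**Comparison with the printed bounds.** When $U=0$, (4) is exactly the second bound of [1, Theorem 2]. The first bound there has $\Lambda(Y^2)$ where (3) has $\frac12\Lambda(MY^2)$. Our term is no larger whenever $M\le2+Y^2L^2/(\lambda d)$. This holds in particular if $M\le2$ or $M\le8H_\epsilon R^2L^2/\lambda$.

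The summand $\mu$ may be dropped from $N$ in the definition of $Y$, as in the statement in [1], whenever $(N-\mu)^2\ge\mu$. Indeed, then $2N\le4(N-\mu)^2$, which is all that Step 4 of the proof needs.

For fixed arms, $M$, $D$ and $\lambda$, we have $U=O(\sqrt{\bar\tau})$. The factor $1/M$ in the leading term therefore survives for every fixed threshold.

**Comparison with the printed probability.** The proof in [1] also works on the event that all turns are good. It assigns this event probability $1-M\delta_m$ by applying Proposition 1 once per agent. However, whether another agent's sample is in the current view can depend on that sample's noise, through the communication times. We could not justify that step when $U>0$, which is why $P$ appears.

A small change to the algorithm restores $1-M\delta_m$ for every $D$: use the level $\delta_m/((q+1)(q+2))$ after $q$ communication rounds. The same proof then applies, with $\ell$ increased by $2\log(n+2)$ in $\Gamma(n)$ and by $2\log(\bar\tau+2)$ in the final bounds.

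### D. Communication Rounds

**Theorem 2.** *If $D>0$, the first $n$ pulls trigger at most $\sqrt{n\Lambda(n)/D}$ communication rounds.*

*Proof.* See Appendix B. ∎

Each round costs $2M$ messages, so this gives [1, Theorem 3]. It also supplies another choice of $P$.

## V. Limits of the Printed Statement

**Proposition 2.** *The printed form of [1, Theorem 2] has counterexamples of each of the following kinds.*

- *(a) For every $D>0$, both bounds fail without $U$, even when $\epsilon=0$.*
- *(b) For $\epsilon>0$, the first bound fails with $\alpha=\|w\|_1$, even when $M=1$.*
- *(c) For the greedy rule, the first bound fails with the complexity (1), even when $M=1$ and $\alpha=\|w\|_1^2$.*
- *(d) For large $M$, the first bound fails with $\Lambda(Y^2)$, even when $D=0$ and $\alpha=\|w\|_1^2$.*

*Proof.* See Appendix C. ∎

The square in (b) seems to have been intended in [2], which evaluates this quantity as $4$ for orthonormal arms. As for (c), the theorem in [1] names both rules, but its proof treats only the ratio rule.

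## VI. Conclusion and Future Work

The sample complexity of DistLinGapE follows from one fact: in a good turn, an agent pulls arm $a$ only if it has seen at most $h_aC^2$ pulls of that arm. Two questions remain open here. One is whether the unmodified algorithm succeeds with probability $1-M\delta_m$ for every threshold. The other is whether the greedy rule obeys the bounds with complexity (1) when $\epsilon=0$, since our counterexample has $\epsilon>0$.

## Appendix A: Proof of Theorem 1

**Step 1: The width dominates both gaps.** Consider a good turn, and put $y=x_i-x_j$ and $\beta=C\|y\|_{A^{-1}}$. Since $|z^\top(\hat\theta-\theta^*)|\le C\|z\|_{A^{-1}}$ for all $z$,

$$
\Delta_i\;\le\;B\;\le\;\min\big(\beta,\ \Delta_i-\Delta_j+2\beta\big). \tag{5}
$$

The lower bound holds because $a^*$ was a candidate for $j$. The upper bounds hold because $(x_j-x_i)^\top\hat\theta$ is at most $0$, by the choice of $i$, and at most its true value $\Delta_i-\Delta_j$ plus $\beta$.

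If the agent stops, then $\Delta_i\le B\le\epsilon$, so the answer is correct. Otherwise (5) gives $\epsilon<\beta$, $\Delta_i\le\beta$ and $\Delta_j\le2\beta$. Hence $g\le\beta$, and

$$
\|w\|_1^2/\beta^2\le\alpha/g^2. \tag{6}
$$

If $\epsilon=0$, then $g\le2\beta/3$. Since $\|w\|_1\le2<9/4$, (6) then holds for $\alpha=\|w\|_1$ too.

**Step 2: The pulled arm has few samples.** Suppose arm $a$ is pulled in this turn. Put $v=\|y\|_{A^{-1}}^2>0$ and $c_k=x_k^\top A^{-1}y$. The definitions of $w$ and $A$ give

$$
\sum_kw_kc_k=v,\qquad \sum_kT_kc_k^2\le v .
$$

The ratio rule ensures $T_ap_k\le p_aT_k$ for all $k$. By Cauchy–Schwarz,

$$
T_av^2\le\|w\|_1^2\sum_kT_ap_kc_k^2\le p_a\|w\|_1^2\,v. \tag{7}
$$

Since $v=\beta^2/C^2$, (6) and (7) give

$$
T_a\le h_aC^2. \tag{8}
$$

The greedy rule maximizes $c_a^2/(1+\|x_a\|_{A^{-1}}^2)$, by the Sherman–Morrison formula. Thus $T_ac_k^2\le(1+L^2/\lambda)T_ac_a^2\le(1+L^2/\lambda)v$ for all $k$. So (7), and with it (8), holds with $1+L^2/\lambda$ in place of $p_a$.

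**Step 3: Counting.** Consider any time at which at most $n$ pulls have been made. The AM–GM inequality for the eigenvalues of $A$ gives $\log(\det A/\lambda^d)\le\Lambda(n)$, and so $C^2\le\Gamma(n)$.

An agent holding $u\ge1$ unsent samples did not trigger communication at its latest pull. We have $V\preceq(\lambda+nL^2)I$, and $\log(1+x)\ge x/2$ on $[0,1]$. Therefore

$$
D\ge u\log\big(1+\operatorname{tr}(V^{-1}G)\big)\ge u\log\Big(1+\frac{uL_0^2}{\lambda+nL^2}\Big)\ge\frac{u^2L_0^2}{2(\lambda+nL^2)}.
$$

So $u\le s(n)$, whether or not the turns are good.

Now suppose the first $n$ turns are good and each makes a pull. At the last of these pulls of arm $k$, at most $h_k\Gamma(n)$ earlier pulls of $k$ are in the view, by (8). At most $(M-1)s(n)$ are outside it. Adding the last pull and summing over $k$ gives (2). Since $\bar\tau+1$ violates (2), we have $\tau\le\bar\tau$ on $\mathcal E$. The stopping turn is then good, so its answer is correct.

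**Step 4: The explicit bounds.** Take $n=\bar\tau$, which satisfies (2). Then

$$
M\tau_m\le n+M\le M\mu+4H_\epsilon R^2\ell+2H_\epsilon\lambda S^2+2H_\epsilon R^2\Lambda(n). \tag{9}
$$

If $\lambda>4H_\epsilon R^2L^2$, then $\log(1+x)\le x$ bounds the last term by $n/2$. This gives (4).

If $\lambda S^2\le2R^2\ell$, the first three terms on the right total at most $MN$. By $\log(1+x)\le\sqrt x$, the last term is at most

$$
2H_\epsilon R^2L\sqrt{dn/\lambda}\le n/2+2H_\epsilon^2R^4dL^2/\lambda .
$$

Since $N\ge1$, it follows that $n\le2MN+4H_\epsilon^2R^4dL^2/\lambda\le MY^2$. Using this inside $\Lambda$ in (9) gives (3).

**The probability of $\mathcal E$.** If $U=0$, Step 3 shows that each of the first $\bar\tau+1$ views contains all earlier pulls. One application of Proposition 1 gives $\mathbb P[\mathcal E]\ge1-\delta_m$.

In general, fix an agent $m$ and an integer $0\le q\le P$. Keep all pulls made before the $q$-th communication round (none if $q=0$), and all later pulls of agent $m$. Whether a pull is kept is known before it is made. Proposition 1 therefore applies, with $z_n=0$ for discarded pulls and after stopping. Every view of agent $m$ after exactly $q$ rounds is an initial segment of the kept pulls. A union bound over $(m,q)$ completes the proof. ∎

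## Appendix B: Proof of Theorem 2

Suppose there are $Q$ rounds. Let round $q$ be triggered by an agent with $u_q$ unsent samples, and let it increase $\log\det V$ by $\gamma_q$. The other agents' samples can only increase the determinant, so $u_q\gamma_q>D$. Also $\sum_qu_q\le n$ and $\sum_q\gamma_q\le\Lambda(n)$. By Cauchy–Schwarz,

$$
Q\sqrt D\le\sum_q\sqrt{u_q\gamma_q}\le\sqrt{n\Lambda(n)}.\qquad∎
$$

## Appendix C: Proof of Proposition 2

Take $R=1$, let the noise be identically zero, and break ties by the smallest index. Every run is then deterministic, so a violation with $M\delta_m<1$ refutes the printed claim.

In (a), (b) and (d), take $d=L=1$, $x_1=1$, $x_2=-1$, and $w(1,2)=-w(2,1)=(1,-1)$. An agent with $T$ samples in view can stop only if

$$
2C/\sqrt{\lambda+T}\le\epsilon+2|\theta^*|. \tag{10}
$$

In (b), (c) and (d), take $\theta^*=0$ and $\lambda S^2=2\ell$. Then the first bound applies, $\hat\theta=0$, and

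$$
C^2\ge8\ell-8\log K^2+\log(\det A/\lambda^d). \tag{11}
$$

**(a)** Take $\epsilon=0$, $\theta^*=1$, $S=2$, and $\lambda>\max(36,9/D)$. Then $H_\epsilon\le9$ for either choice of $\alpha$. Since $C\ge2\sqrt\lambda$, stopping requires $T\ge3\lambda$. For $u\le3$ we have $u\log(1+u/\lambda)\le9/\lambda<D$. So every agent pulls three times before any communication or stopping occurs.

Now let $\delta_m=1/(2M)$ and $M\to\infty$. Both conditions on $\lambda$ eventually hold, but the two printed bounds tend to $1$ and $2$.

**(b)** Take $M=\epsilon=\lambda=1$ and let $\delta_m\to0$. By (10) and (11), $\tau\ge32\ell-O(1)$. With $\alpha=\|w\|_1$ we have $H_\epsilon=2$, so the printed bound is $16\ell+O(\log\ell)$.

**(c)** Again take $M=\epsilon=\lambda=1$ and let $\delta_m\to0$. The example uses the fact that joint measurements can beat separate ones, as in weighing designs [12]. Let

$$
x_1=(1,1),\quad x_2=(1,-1),\quad x_3=(-1,1),\quad x_4=(1,0),\quad x_5=(0,1).
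$$

Represent each difference $y$ as $\frac{y_1+y_2}2x_1+\frac{y_1-y_2}2x_2$. This has $\|w\|_1=\|y\|_\infty\le2$, which is minimal because every arm has sup norm $1$. Also $|w_1|\le1$ and $|w_2|\le2$. Hence $H_\epsilon\le6$, and the printed bound is at most $48\ell+O(\log\ell)$.

In every turn $i=1$, so $x_i-x_j$ lies on a coordinate axis. If $A$ is diagonal, the nonzero numerators in the greedy score $c_a^2/(1+\|x_a\|_{A^{-1}}^2)$ are all equal. Among those arms, the unit vector on that axis has the smallest denominator. By induction only $x_4$ and $x_5$ are pulled, and $A=\operatorname{diag}(1+T_4,1+T_5)$. The comparisons with $x_2$ and $x_3$ prevent stopping until both entries reach $4C^2$. By (11), $\tau\ge64\ell-O(1)$.

**(d)** Take $D=0$, $\lambda=M$, $\epsilon=2/\sqrt M$ and $\delta_m=1/(2M)$, and let $M\to\infty$. Then $H_\epsilon=M$, $\ell=\log(8M)$, and $Y=O(\ell)$ for either definition of $N$. So $\Lambda(Y^2)\to0$, and the printed bound is $8\ell+1+o(1)$. On the other hand, (10) and (11) give

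$$
1+\tau/M\ge C^2\ge8\ell-O(1)+\log(1+\tau/M).
$$

Hence $\tau_1-8\ell\ge\tau/M-8\ell\to\infty$. ∎
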